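\documentclass[10pt]{article}
\usepackage[a4paper,scale=0.77]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\scrT}{\mathscr{T}}
\newcommand{\eventA}{\mathbb{A}}
\newcommand{\eventH}{\mathbb{H}}
\newcommand{\N}[1]{\lVert #1\rVert}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\subspan}{span}

\title{A Short Proof of the Optimality of Oja's Algorithm for Online PCA}
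\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Liang's theorem that Oja's algorithm,
started at random, estimates a principal subspace of a sub-Gaussian distribution
at the minimax rate, with no logarithmic loss.
The proof rests on one second-moment estimate for the minors of a product of rank-one updates.
The minors of order $p$, the dimension of the subspace, give the local rate.
The minors of orders $p-1$ and $p+1$ show, through a Schur complement, that the initial guess is forgotten.
No truncation, matrix concentration inequality or earlier convergence result is used.
The argument needs only fourth moments, and it allows a shorter initial phase than the original theorem.
\end{abstract}

\smallskip
{\bf Key words.} Principal component analysis, Oja's algorithm, Stochastic approximation, Compound matrix, Schur complement

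\smallskip
{\bf AMS subject classifications.} 62H25, 68W27, 65F15, 15A75

\section{Introduction}\label{sec:intro}

Let $\bX\in\R^d$ be a centered random vector whose covariance matrix $\Sigma$ has eigenvalues
$\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $u_1,\dots,u_d$.
Fix $1\le p<d$ with $\gamma:=\lambda_p-\lambda_{p+1}>0$.
Principal component analysis (PCA) estimates the column space of $U_*=[u_1,\dots,u_p]$
from independent copies $X^{(1)},X^{(2)},\dots$ of $\bX$.
By the minimax bound of Vu and Lei~\cite{VL}, in the form given in \cite[Section~3.4]{Liang},
the worst-case squared Frobenius error of any estimator based on $n$ sub-Gaussian samples is, for large $n$, at least of order
\begin{equation}\label{eq:minimax}
  \frac{\lambda_p\lambda_{p+1}}{\gamma^2}\,\frac{p(d-p)}{n}.
\end{equation}

Oja's algorithm~\cite{Oja,OK} reads each sample once and stores only a $d\times p$ matrix.
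It starts from an orthonormal basis $U^{(0)}$ of the column space of a matrix $G\in\R^{d\times p}$
with i.i.d.\ standard Gaussian entries, independent of the samples, and sets
\begin{equation}\label{eq:oja}
  U^{(n)}=\bigl[I+\eta_nX^{(n)}(X^{(n)})^{\T}\bigr]U^{(n-1)}S^{(n)},
\end{equation}
where the nonsingular matrix $S^{(n)}$ restores orthonormality.
Given a failure probability $\delta\in(0,1)$, we consider the learning rates
\begin{equation}\label{eq:rates}
  \eta_n=\begin{cases}
    \eta_o:=\dfrac{L}{\gamma N_o}, & n\le N_o,\\[2ex]
    \dfrac{C_\eta}{\gamma n}, & n>N_o,
  \end{cases}
  \qquad\text{where}\quad L=C_o'\ln\frac d\delta,\quad C_\eta\ge1 .
\end{equation}

The main theorem of Liang~\cite[Theorem~3.1]{Liang} provides an event $\eventH_*$
of probability at least $1-\delta$ such that, for $n\ge N_o$,
\begin{equation}\label{eq:liang}
  \E\bigl\{\N{\tan\Theta(U^{(n)},U_*)}_{\F}^2\bigm|\eventH_*\bigr\}
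  \le\frac{64C_\eta\psi^4\varphi(\Lambda)}{1-\delta}\,\frac{n-N_o}{n^2}
  +C\frac{pN_o^2}{(1-\delta)n^2}.
\end{equation}
Here $\psi$ is the sub-Gaussian norm of $\Sigma^{-1/2}\bX$, $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$, and\footnote{%
We follow the numbering of the arXiv version of~\cite{Liang}.
The denominators in $\varphi(\Lambda)$ are misprinted there with the opposite sign.}
\begin{equation}\label{eq:phi-No}
  \varphi(\Lambda)=\frac1\gamma\sum_{j\le p<i}\frac{\lambda_i\lambda_j}{\lambda_j-\lambda_i}
  \le\frac{p(d-p)\lambda_p\lambda_{p+1}}{\gamma^2},
  \qquad
  N_o=C_o\frac{pB^2}{\delta^2\gamma^2}\Bigl(\ln\frac{dB}{\delta\gamma}\Bigr)^4 .
\end{equation}
The constants $C,C_o,C_o'$ are unspecified, and $B$ bounds $\N{P^{\T}(\bX\bX^{\T}-\Sigma)}_{\F}$
over all column orthonormal $P\in\R^{d\times p}$ after the samples have been truncated.
Thus the algorithm attains \eqref{eq:minimax} up to a constant factor.

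Several analyses led to this result.
Jain et al.~\cite{Jain} treated $p=1$ through moments of the product of the update matrices.
Allen-Zhu and Li~\cite{AL}, and then Huang, Niles-Weed and Ward~\cite{HNW},
proved global convergence for general $p$ and bounded samples.
Li et al.~\cite{LWLZ} and Liang et al.~\cite{LGWLL} obtained sub-Gaussian rates with an extra logarithm.
The proof of \eqref{eq:liang} in~\cite{Liang} follows a nonlinear recursion for the tangent matrix
by means of truncation, stopping times and the matrix Azuma inequality.
For the first $N_o$ steps it quotes \cite[Theorem~2.4]{HNW},
whose proof uses the uniform smoothness of Schatten norms, a coupling and a hierarchy of good events.
More recently, Xu and Li~\cite{XL} obtained spectral norm rates that are sharp up to logarithms,
and Gu et al.~\cite{GKTY} gave a gap-free second-moment analysis for $p=1$.

The work closest to ours is that of Pham, Rinaldo and Sarkar~\cite{PRS}.
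They showed that passing to the $p\times p$ minors of the iterate (the Pl\"ucker embedding)
turns \eqref{eq:oja} into a one-vector iteration in dimension $\binom dp$,
and they extended the analysis of~\cite{Jain} to that iteration.
We use the same embedding.
Their theorem does not give \eqref{eq:liang}, because the embedded random guess is costly in two ways.
It calls for a separate anti-concentration analysis, and the resulting bound has a factor of at least $p/\delta$ in its leading term.
It also makes the initial error of size $\binom dp$,
so that $\gamma\sum_{n\le N_o}\eta_n$ must be of order $p\ln(\ee d/p)$ instead of $\ln(d/\delta)$.
Table~\ref{tab:comparison} compares the results.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lccc}
\hline
Paper & Length of the first phase & Leading squared error & Samples\\
\hline
Huang et al.~\cite{HNW}
 & $\dfrac{pB^2}{\delta^2\gamma^2}\ln^4\dfrac{dB}{\delta\gamma}$
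 & $\dfrac{B^2}{\gamma^2n}\ln\dfrac{pB}{\delta\gamma}$ & bounded\\
Liang~\cite{Liang}
 & $\dfrac{pB^2}{\delta^2\gamma^2}\ln^4\dfrac{dB}{\delta\gamma}$
 & $\dfrac{\psi^4\varphi(\Lambda)}{(1-\delta)n}$ & sub-Gaussian\\
Pham et al.~\cite{PRS}
 & $\dfrac{p^2\lambda_{1\sim p}(\lambda_1+B)}{\delta\gamma^2}\ln^2\dfrac{\ee d}{p}$
 & $\dfrac{r_p(\delta)}{\delta}\,\dfrac{\sigma^2}{\gamma^2n}$ & bounded\\
\hline
This paper
 & $\dfrac{\psi^4\lambda_{1\sim p}\lambda_{1\sim d}}{\delta\gamma^2}\ln^2\dfrac d\delta$
 & $\dfrac{\psi^4\varphi(\Lambda)}{(1-\delta)n}$ & fourth moments\\[1ex]
\hline
\end{tabular}
\caption{Results for a random initial guess, up to constants.
The first row concerns the spectral norm and the others the Frobenius norm.
Here $\lambda_{1\sim k}=\lambda_1+\dots+\lambda_k$,
$\sigma^2=\sum_{j\le p<i}\E\{(u_i^{\T}\bX)^2(u_j^{\T}\bX)^2\}$,
and $r_p(\delta)\ge p$ is the anti-concentration factor of~\cite{PRS}.}
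\label{tab:comparison}
\end{table}

Our proof never embeds the random guess. It has two steps.
\begin{itemize}
\item For the first phase, we compare the actual run with a run on the same samples that starts at $U_*$.
Their difference has an exact expression in terms of minors of orders $p-1$, $p$ and $p+1$ of the product of the updates.
Minors of order $k$ grow at rate at most $\lambda_{1\sim k}$, and
\[
  \lambda_{1\sim p+1}+\lambda_{1\sim p-1}-2\lambda_{1\sim p}=-\gamma,
\]
so the difference decays exponentially.
This is the main new step, and it replaces \cite[Theorem~2.4]{HNW} by an argument of about one page.
\item For the second phase, the tangent matrix is a quotient of minors.
The denominator is a scalar martingale, so one use of Doob's inequality controls it for all $n$.
The numerator obeys a linear recursion, and its second moment is estimated without conditioning on any good event.
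\end{itemize}

Several ingredients are borrowed.
Conditioning on the product of the updates before using the Gaussian guess comes from~\cite{Jain}.
Determinants serve as measures of progress in~\cite{DOR,ZB}.
Reading a spectral gap of a random product from three consecutive exterior powers is classical in the theory of Lyapunov exponents~\cite{BL}.
The bound on the inverse of a shifted Gaussian matrix is a standard one, known in sharper form from~\cite{SST}.
Everything we need is proved below, apart from textbook determinant identities and the inequalities of Markov and Doob.

Section~\ref{sec:prelim} collects the linear algebra and the assumptions.
Section~\ref{sec:main} states three lemmas and deduces the theorem from them.
Section~\ref{sec:proofs} proves the lemmas, and Section~\ref{sec:conclusion} comments on the scope of the argument.

\subsection{Notation}
We write $\N{\cdot}_2$ for the Euclidean and spectral norms, $\N{\cdot}_{\F}$ for the Frobenius norm,
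$e_j$ for the $j$th column of $I$, and $A\preceq A'$ if $A'-A$ is positive semidefinite.
We put $\lambda_{1\sim k}=\lambda_1+\dots+\lambda_k$ and $\lambda_{1\sim0}=0$.
For a matrix $Z$ with $d$ rows, $\ol Z$ consists of its first $p$ rows and $\ul Z$ of the others.
The adjugate of $A$ is $\adj A$, and a minor of order $0$ equals $1$.
For an event $\eventA$, $\E\{\xi;\eventA\}=\E\{\xi\mathbf 1_{\eventA}\}$.

\section{Preliminaries}\label{sec:prelim}

An orthogonal change of coordinates preserves the form of \eqref{eq:oja}, the law of $G$ and all angles.
We therefore take $\Sigma=\Lambda$ and $U_*=[e_1,\dots,e_p]$ from now on.

\subsection{Canonical Angles and Minors}
For $Z\in\R^{d\times p}$ of full rank, $\Theta(Z,U_*)$ is the diagonal matrix of the canonical angles between the two column spaces.
Their cosines are the singular values of $U_*^{\T}Z(Z^{\T}Z)^{-1/2}$.
If $\ol Z$ is nonsingular, put $\scrT(Z)=\ul Z\,\ol Z^{-1}$, which depends only on $\subspan(Z)$.
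With $T=\scrT(Z)$, the cosines are the singular values of $(I+T^{\T}T)^{-1/2}$, and so
\begin{equation}\label{eq:tan}
  \N{\tan\Theta(Z,U_*)}_{\F}=\N{\scrT(Z)}_{\F}.
\end{equation}
Both sides are read as $\infty$ if $\ol Z$ is singular.

For $Z=[z_1,\dots,z_k]\in\R^{d\times k}$, let $\omega(Z)=z_1\wedge\dots\wedge z_k$ be the vector of the $k\times k$ minors of $Z$,
indexed by their row sets $J\subset\{1,\dots,d\}$.
It is multilinear and alternating in the columns,
and $\omega(Z)^{\T}\omega(Z')=\det(Z^{\T}Z')$ by the Cauchy--Binet formula.
We write $e_*=e_1\wedge\dots\wedge e_k$, with $k$ determined by the context.

\begin{lemma}\label{lm:minors}
Let $Z\in\R^{d\times p}$, and let $ae_*+y$ be a multiple of $\omega(Z)$, with $a\ne0$ and $y\perp e_*$.
Then $\ol Z$ is nonsingular and
\[
  \N{\scrT(Z)}_{\F}^2\le\frac{\N y_2^2}{a^2}\le\exp\bigl(\N{\scrT(Z)}_{\F}^2\bigr)-1 .
\]
\end{lemma}
\begin{proof}
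Since $a$ is a multiple of $\det\ol Z$, the matrix $T=\scrT(Z)$ exists,
and $e_*+y/a$ is the vector of minors of $Z\ol Z^{-1}=\left[\begin{smallmatrix}I\\T\end{smallmatrix}\right]$.
Its coordinates with exactly one row index above $p$ are, up to sign, the entries of $T$.
Its squared norm is $\det(I+T^{\T}T)\le\exp(\N T_{\F}^2)$.
\end{proof}

\subsection{Additive Compound Matrices}
The $k$th additive compound of $A\in\R^{d\times d}$ (see, e.g., \cite{Fiedler}) is the matrix $A^{[k]}$ defined by
\[
  A^{[k]}(z_1\wedge\dots\wedge z_k)=\sum_{j=1}^k z_1\wedge\dots\wedge Az_j\wedge\dots\wedge z_k .
\]
It depends linearly on $A$.
Let $A$ be symmetric, with orthonormal eigenvectors $x_i$ and eigenvalues $\alpha_i$.
Then the vectors $x_{i_1}\wedge\dots\wedge x_{i_k}$, $i_1<\dots<i_k$, form an orthonormal eigenbasis of $A^{[k]}$,
with eigenvalues $\alpha_{i_1}+\dots+\alpha_{i_k}$.
In particular, $A^{[k]}$ is symmetric, and $A\mapsto A^{[k]}$ preserves the order $\preceq$.

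For $x\in\R^d$ we have two identities:
\begin{equation}\label{eq:rank-one}
  \omega\bigl((I+\eta xx^{\T})Z\bigr)=\bigl(I+\eta(xx^{\T})^{[k]}\bigr)\omega(Z),
  \qquad
  \bigl((xx^{\T})^{[k]}\bigr)^2=\N x_2^2\,(xx^{\T})^{[k]} .
\end{equation}
For the first, expand the wedge product of the columns $z_j+\eta(x^{\T}z_j)x$ and note that every term containing $x$ twice vanishes.
The second holds because every eigenvalue of $(xx^{\T})^{[k]}$ is $0$ or $\N x_2^2$.

\subsection{Assumptions and a Variance Bound}
The Orlicz norm of a random variable $\xi$ is $\N\xi_{\psi_2}=\inf\{t>0:\E\exp(\xi^2/t^2)\le2\}$.

\begin{assumption}\label{asm}
$\E\bX=0$, $\E\bX\bX^{\T}=\Lambda$, $\gamma>0$, and
$\N{x^{\T}\bX}_{\psi_2}\le\psi\,(x^{\T}\Lambda x)^{1/2}$ for all $x\in\R^d$.
\end{assumption}

This is the assumption of~\cite{Liang}. Since $\ee^t\ge1+t^2/2$ for $t\ge0$, it implies
\begin{equation}\label{eq:fourth}
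  \E(x^{\T}\bX)^4\le2\psi^4(x^{\T}\Lambda x)^2\qquad\text{for all }x\in\R^d,
\end{equation}
and we use sub-Gaussianity in no other way.
By the Cauchy--Schwarz inequality, $2\psi^4\ge1$ and
$\E\{\bX_i^2(x^{\T}\bX)^2\}\le2\psi^4\lambda_i\,x^{\T}\Lambda x$. Hence
\begin{equation}\label{eq:Phi}
  \E\bigl\{\N\bX_2^2\,\bX\bX^{\T}\bigr\}\preceq2\psi^4\lambda_{1\sim d}\,\Lambda,
  \qquad
  \Phi:=\sum_{j\le p<i}\frac{\E\{\bX_i^2\bX_j^2\}}{\lambda_j-\lambda_i}\le2\psi^4\gamma\,\varphi(\Lambda).
\end{equation}
The noise acting on the minors of order $k$ is the centered symmetric matrix $\Xi=(\bX\bX^{\T}-\Lambda)^{[k]}$.

\begin{lemma}\label{lm:variance}
The number $v=4\psi^4\lambda_{1\sim p}\lambda_{1\sim d}$ satisfies
\begin{equation}\label{eq:v}
  v\ge\gamma\lambda_{1\sim p}\qquad\text{and}\qquad \E\Xi^2\preceq vI\quad\text{for }1\le k\le p+1 .
\end{equation}
\end{lemma}
\begin{proof}
The first inequality follows from $2\psi^4\ge1$. By \eqref{eq:rank-one} and \eqref{eq:Phi},
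\[
  \E\Xi^2\preceq\E\bigl((\bX\bX^{\T})^{[k]}\bigr)^2
  =\bigl(\E\{\N\bX_2^2\,\bX\bX^{\T}\}\bigr)^{[k]}
  \preceq2\psi^4\lambda_{1\sim d}\,\Lambda^{[k]}
  \preceq2\psi^4\lambda_{1\sim d}\lambda_{1\sim k}I,
\]
and $\lambda_{1\sim k}\le2\lambda_{1\sim p}$.
\end{proof}

\section{Main Results}\label{sec:main}

From now on Assumption~\ref{asm} holds and $v$ is any number satisfying \eqref{eq:v}.
The learning rates are those in \eqref{eq:rates}, where $C_o'$ and the integer $N_o$ satisfy
\begin{equation}\label{eq:burn-in}
  C_o'\ge18,\qquad N_o\ge\frac{50\,v\,(L^2+C_\eta^2)}{\delta\gamma^2}.
\end{equation}
Since $\sum_{n>N_o}n^{-2}\le1/N_o$ and $v\ge\gamma\lambda_{1\sim p}$, this gives
\begin{equation}\label{eq:small}
  \varepsilon:=v\sum_{n\ge1}\eta_n^2\le\frac{\delta}{50},
  \qquad
  \max\{L,C_\eta\}\,\lambda_{1\sim p}\le\gamma N_o .
\end{equation}
Write $T^{(n)}=\scrT(U^{(n)})$ and
\[
  M_{m,n}=\bigl[I+\eta_nX^{(n)}(X^{(n)})^{\T}\bigr]\dotsm\bigl[I+\eta_{m+1}X^{(m+1)}(X^{(m+1)})^{\T}\bigr],
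  \qquad M_{m,m}=I .
\]
Whatever the normalization matrices are,
$\subspan(U^{(n)})=\subspan(M_{m,n}U^{(m)})=\subspan(M_{0,n}G)$ for $m\le n$.

\subsection{Increments of the Minors}

\begin{lemma}\label{lm:step}
Fix $m\ge0$, $1\le k\le p+1$ and a deterministic $Z\in\R^{d\times k}$. For $n\ge m$ let
\[
  w_n=\frac{\omega(M_{m,n}Z)}{\prod_{r=m+1}^n(1+\eta_r\lambda_{1\sim k})} .
\]
Put $\Delta=\lambda_{1\sim k}I-\Lambda^{[k]}$. For $n>m$ put $h_n=\eta_n/(1+\eta_n\lambda_{1\sim k})$,
and let $\Xi_n$ be the copy of $\Xi$ formed from $X^{(n)}$. Then
\begin{equation}\label{eq:recursion}
  w_n=(I-h_n\Delta)w_{n-1}+h_n\Xi_nw_{n-1},\qquad 0\preceq I-h_n\Delta\preceq I .
\end{equation}
Moreover, $\E\N{w_n}_2^2\le\ee^{\varepsilon}\N{w_m}_2^2$,
and $a_n=e_*^{\T}w_n$ is a martingale with increments $h_ne_*^{\T}\Xi_nw_{n-1}$.
\end{lemma}

For $k=p$, the recursion \eqref{eq:recursion} is a rescaled form of the exterior-space iteration of~\cite{PRS}.

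\subsection{The Second Phase with a Good Initial Guess}

\begin{lemma}\label{lm:local}
Suppose the iteration is started at time $N_o$ from a deterministic $U^{(N_o)}$ with $\N{T^{(N_o)}}_{\F}\le1$.
Then there is an event $\eventH$ with $\prob\{\eventH\}\ge1-12\varepsilon$ such that, for all $n\ge N_o$,
\[
  \E\bigl\{\N{T^{(n)}}_{\F}^2;\eventH\bigr\}
  \le\frac{24C_\eta\Phi}{\gamma}\,\frac{n-N_o}{n^2}+\frac{65N_o^2}{n^2}.
\]
\end{lemma}

\subsection{The Whole Process with a Random Initial Guess}

\begin{lemma}\label{lm:global}
With the Gaussian initial guess, $\prob\{\N{T^{(N_o)}}_{\F}>1\}\le10\varepsilon+\delta/2$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, let $\delta\in(0,1)$,
and let $v$ be $4\psi^4\lambda_{1\sim p}\lambda_{1\sim d}$ or any other number satisfying \eqref{eq:v}.
Run Oja's algorithm from the Gaussian initial guess with the learning rates \eqref{eq:rates}, subject to \eqref{eq:burn-in}.
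Then there is an event $\eventH_*$, not depending on $n$, with $\prob\{\eventH_*\}\ge1-\delta$, such that for all $n\ge N_o$,
\[
  \E\bigl\{\N{\tan\Theta(U^{(n)},U_*)}_{\F}^2\bigm|\eventH_*\bigr\}
  \le\frac{48C_\eta\psi^4\varphi(\Lambda)}{1-\delta}\,\frac{n-N_o}{n^2}
  +\frac{65N_o^2}{(1-\delta)n^2}.
\]
\end{theorem}
\begin{proof}
The samples after time $N_o$ are independent of $G,X^{(1)},\dots,X^{(N_o)}$.
Condition on the latter, and apply Lemma~\ref{lm:local} whenever $\N{T^{(N_o)}}_{\F}\le1$.
Let $\eventH_*=\{\N{T^{(N_o)}}_{\F}\le1\}\cap\eventH$, where $\eventH$ is given explicitly by \eqref{eq:H} below.
By Lemma~\ref{lm:global} and \eqref{eq:small}, $\eventH_*$ fails with probability at most $22\varepsilon+\delta/2\le\delta$.
Averaging over the conditioning shows that $\E\{\N{T^{(n)}}_{\F}^2;\eventH_*\}$ obeys the bound in Lemma~\ref{lm:local}.
Now divide by $\prob\{\eventH_*\}$ and use \eqref{eq:tan} and \eqref{eq:Phi}.
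\end{proof}

\subsection{Comparison with the Original Statement}
The bound in Theorem~\ref{thm:main} implies \eqref{eq:liang}: the constant $64$ has become $48$, and $Cp$ has become $65$.
It remains to check that the value of $N_o$ in \eqref{eq:phi-No} is allowed by \eqref{eq:burn-in}.
We take $B\ge\gamma$, which keeps the logarithm in \eqref{eq:phi-No} at least $\ln(d/\delta)$.
It then suffices to find $v=O(pB^2)$ satisfying \eqref{eq:v} and to take $C_o$ large in terms of $C_o'$ and $C_\eta$.
Under the convention $\eta_n\le\eta_o$ of~\cite{Liang} we have $C_\eta\le2L$, so $C_o$ need not depend on $C_\eta$.

In~\cite{Liang}, $B$ comes from the truncation $\bX_i^2\le\mu\lambda_i$, with $\mu$ at least a constant multiple of $\psi^2$.
This gives $B$ of order $\mu\lambda_{1\sim d}$, and the $v$ of Lemma~\ref{lm:variance} is then $O(B^2)$.

If $\bX$ is bounded, one may prefer to take for $B$ an almost sure bound, which can be smaller.
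In that case $v=4pB^2$ satisfies \eqref{eq:v}.
Indeed, the moduli of any $p$ eigenvalues of $\bX\bX^{\T}-\Lambda$ sum to at most $\sqrt p\,B$,
so $\N\Xi_2\le2\sqrt p\,B$ for $k\le p+1$.
For the other condition we show $\gamma\lambda_1\le2B^2$, which is clear if $\lambda_1\le2B$.
If $\lambda_1>2B$, then $\bX_1^2\ge\lambda_1-B\ge\lambda_1/2$ and $|\bX_1\bX_2|\le B$ give $\lambda_2\le2B^2/\lambda_1<B$.
Then $\lambda_1-\lambda_2>B\ge\gamma$, which forces $p\ge2$, and so $\gamma\lambda_1\le\lambda_2\lambda_1\le2B^2$.

\section{Proofs}\label{sec:proofs}
Throughout this section $N=N_o$.

\subsection{Proof of Lemma~\ref{lm:step}}
By \eqref{eq:rank-one},
$(1+\eta_n\lambda_{1\sim k})w_n=(I+\eta_n\Lambda^{[k]}+\eta_n\Xi_n)w_{n-1}$, which is the stated recursion.
The matrix $\Delta$ is diagonal with entries
\[
  \Delta_J=\lambda_{1\sim k}-\sum_{i\in J}\lambda_i\in[0,\lambda_{1\sim k}],
\]
and $h_n\lambda_{1\sim k}<1$. Hence $0\preceq I-h_n\Delta\preceq I$.
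As $\Xi_n$ is centered and independent of the earlier samples,
the two terms in \eqref{eq:recursion} are orthogonal in mean square.
So \eqref{eq:v} gives $\E\N{w_n}_2^2\le(1+v\eta_n^2)\E\N{w_{n-1}}_2^2$, and the moment bound follows by iteration.
Finally, $\Delta e_*=0$ gives $a_n-a_{n-1}=h_ne_*^{\T}\Xi_nw_{n-1}$, which has conditional mean zero.
\qed

\subsection{Proof of Lemma~\ref{lm:local}}
Apply Lemma~\ref{lm:step} with $m=N$, $k=p$ and $Z=\left[\begin{smallmatrix}I\\T^{(N)}\end{smallmatrix}\right]$.
Write $w_n=a_ne_*+y_n$ with $y_n\perp e_*$.
Then $a_N=1$, and $\N{y_N}_2^2\le\ee-1\le2$ by Lemma~\ref{lm:minors}.
Hence $\E\N{w_n}_2^2\le\ee^{1+\varepsilon}\le3$.

\paragraph{The denominator.}
Summing the variances of the increments gives $\E(a_n-1)^2\le3\varepsilon$, and in particular $\E a_n^2\le3/2$.
Doob's inequality, $\prob\{\sup_n|a_n-1|>t\}\le t^{-2}\sup_n\E(a_n-1)^2$, shows that
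\begin{equation}\label{eq:H}
  \eventH=\{a_n\ge1/2\ \text{ for all }n\ge N\}
\end{equation}
has probability at least $1-12\varepsilon$. By Lemma~\ref{lm:minors},
\begin{equation}\label{eq:T-by-y}
  \E\bigl\{\N{T^{(n)}}_{\F}^2;\eventH\bigr\}\le4\E\N{y_n}_2^2 .
\end{equation}

\paragraph{The numerator.}
Let $\Pi=I-e_*e_*^{\T}$ and $R_{s,n}=\Pi\prod_{r=s+1}^n(I-h_r\Delta)$. By \eqref{eq:recursion},
\begin{equation}\label{eq:unroll}
  y_n=R_{N,n}y_N+\sum_{s=N+1}^nh_sR_{s,n}\Xi_s(a_{s-1}e_*+y_{s-1}).
\end{equation}
For $n>N$ we have $1/h_n=\gamma n/C_\eta+\lambda_{1\sim p}$, and we define $h_N$ by the same formula.
Then $1/h_r-1/h_{r-1}\le\gamma$, that is, $1-\gamma h_r\le h_r/h_{r-1}$, for $r>N$.
Since $\Delta_J\ge\gamma$ for all $J\ne\{1,\dots,p\}$, it follows that
\begin{equation}\label{eq:R}
  \N{R_{s,n}}_2\le h_n/h_s\qquad\text{for }N\le s\le n .
\end{equation}

By the definition of the additive compound, $\Pi\,\Xi e_*$ has the coordinate $\pm\bX_i\bX_j$ at
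$J=(\{1,\dots,p\}\setminus\{j\})\cup\{i\}$ for each $j\le p<i$, and its other coordinates vanish.
For such a $J$ we have $\Delta_J=\lambda_j-\lambda_i$.
The corresponding diagonal entry $q_s\in[0,1]$ of $R_{s,n}$ satisfies $h_sq_s\le h_n$ by \eqref{eq:R},
and also $\Delta_Jh_sq_s=q_s-q_{s-1}$.
Thus $\sum_{s=N+1}^nh_s^2q_s^2\le h_n/\Delta_J$ by telescoping. Summing over $J$ gives
\begin{equation}\label{eq:noise}
  \sum_{s=N+1}^nh_s^2\E\N{R_{s,n}\Xi e_*}_2^2\le\Phi h_n .
\end{equation}
The same description of $\Pi\,\Xi e_*$ shows that $\gamma\Phi\le\E\N{\Xi e_*}_2^2\le v$.

The summands in \eqref{eq:unroll} are martingale differences, so their second moments add.
Use $\N{x+x'}_2^2\le2\N x_2^2+2\N{x'}_2^2$ in each of them, and the independence of $\Xi_s$ and $w_{s-1}$.
With $\E a_{s-1}^2\le3/2$, \eqref{eq:noise}, \eqref{eq:R} and \eqref{eq:v}, we obtain
\[
  \E\N{y_n}_2^2\le\frac{2h_n^2}{h_N^2}+3\Phi h_n+2vh_n^2\sum_{s=N}^{n-1}\E\N{y_s}_2^2 .
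\]
In terms of $f_n=h_n^{-2}\E\N{y_n}_2^2$ and the nondecreasing sequence $g_n=2/h_N^2+3\Phi/h_n$, this reads
\[
  f_n\le g_n+2v\sum_{s=N}^{n-1}h_s^2f_s .
\]
Since $h_s\le C_\eta/(\gamma s)\le2\eta_{s+1}$, we have $2v\sum_{s\ge N}h_s^2\le8\varepsilon\le1/2$.
By induction, $f_n\le2g_n$ for all $n\ge N$.
Also $1/h_N\le2\gamma N/C_\eta$ by \eqref{eq:small}, so $h_n/h_N\le2N/n$. Therefore
\[
  4\E\N{y_n}_2^2\le24\Phi h_n+\frac{16h_n^2}{h_N^2}\le\frac{24C_\eta\Phi}{\gamma n}+\frac{64N^2}{n^2}.
\]
Finally, write $1/n=(n-N)/n^2+N/n^2$, and note that $24C_\eta\Phi/\gamma\le24C_\eta v/\gamma^2\le N$ by \eqref{eq:burn-in}.
The lemma now follows from \eqref{eq:T-by-y}.
\qed

\subsection{Proof of Lemma~\ref{lm:global}}
Put $\pi_k=(1+\eta_o\lambda_{1\sim k})^N$, and partition
\[
  M:=M_{0,N}=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix},\qquad M_{11}\in\R^{p\times p}.
\]

\paragraph{The run started at $U_*$.}
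Apply Lemma~\ref{lm:step} with $m=0$ and $Z=U_*$, so that $w_0=e_*$ and $\E a_N=1$. Then
\[
  \E\N{w_N-e_*}_2^2=\E\N{w_N}_2^2-1\le\ee^\varepsilon-1 .
\]
By Markov's inequality, the event $\eventA=\{\N{w_N-e_*}_2\le1/3\}$, which depends only on $M$,
fails with probability at most $9(\ee^\varepsilon-1)\le10\varepsilon$.
On $\eventA$ we have $a_N\ge2/3$, and Lemma~\ref{lm:minors} gives
\begin{equation}\label{eq:reference}
  \det M_{11}=a_N\pi_p\ge\tfrac23\pi_p,\qquad\N{M_{21}M_{11}^{-1}}_{\F}\le\tfrac12 .
\end{equation}

\paragraph{The difference between the two runs.}
On $\eventA$ define
\[
  W=M_{22}-M_{21}M_{11}^{-1}M_{12},\qquad K=\ol G+M_{11}^{-1}M_{12}\,\ul G .
\]
The upper block of $MG$ is $M_{11}K$, and its lower block is $M_{21}K+W\ul G$. Hence, if $K$ is nonsingular,
\begin{equation}\label{eq:schur}
  T^{(N)}-M_{21}M_{11}^{-1}=W\,\ul G\,K^{-1}M_{11}^{-1}
  =\frac{\widehat W\,\ul G\,K^{-1}\adj M_{11}}{(\det M_{11})^2}.
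\end{equation}
Here the $(i,j)$ entry of $\widehat W$ is the minor of $M$ with rows $1,\dots,p,p+i$ and columns $1,\dots,p,p+j$,
and $\widehat W=(\det M_{11})W$ by Schur's determinant formula.
Both $\widehat W$ and $\adj M_{11}$ are defined outside $\eventA$ as well.

\paragraph{The minors of orders $p\pm1$.}
A minor of $M$ of order $k$ is a coordinate of $\omega(MZ)$, where $Z$ consists of $k$ columns of $I$.
For $k\le p+1$ its second moment is therefore at most $\ee^\varepsilon\pi_k^2$, by Lemma~\ref{lm:step} (and trivially for $k=0$).
The matrix $\widehat W$ consists of $(d-p)^2$ minors of order $p+1$, and $\adj M_{11}$ of $p^2$ signed minors of order $p-1$.
Let $Q=\N{\widehat W}_{\F}\N{\adj M_{11}}_{\F}\N{\ul G}_{\F}$.
By the Cauchy--Schwarz inequality and the independence of $G$ and $M$,
\[
  \E Q\le\ee^\varepsilon\bigl(p(d-p)\bigr)^{3/2}\pi_{p+1}\pi_{p-1}\le\frac{d^3}{7}\,\pi_{p+1}\pi_{p-1}.
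\]
Put $h=\eta_o/(1+\eta_o\lambda_{1\sim p})$, so that $h\ge\eta_o/2$ by \eqref{eq:small}. Then
\[
  \frac{\pi_{p+1}\pi_{p-1}}{\pi_p^2}=\bigl[(1+h\lambda_{p+1})(1-h\lambda_p)\bigr]^N\le\ee^{-Nh\gamma}\le\ee^{-L/2}.
\]
By Markov's inequality, outside an event of probability at most $\delta/4$,
\begin{equation}\label{eq:Q}
  Q\le\frac{4d^3}{7\delta}\,\ee^{-L/2}\pi_p^2 .
\end{equation}

\paragraph{The Gaussian factor.}
Condition on $\ul G$ and on a value of $M$ for which $\eventA$ holds.
Then $K$ is a standard Gaussian matrix plus a constant matrix, so it is almost surely nonsingular.
The norm of the $i$th row of $K^{-1}$ is the reciprocal of the distance from the $i$th column of $K$ to the span of the other columns.
Given those columns, this distance is the modulus of a normal variable of variance $1$,
so it is less than $t$ with probability at most $t$.
Take $t=\delta/(4p)$ and a union bound over $i$. With conditional probability at least $1-\delta/4$,
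\begin{equation}\label{eq:K}
  \N{K^{-1}}_{\F}\le4p^{3/2}/\delta .
\end{equation}

Thus \eqref{eq:reference}, \eqref{eq:Q} and \eqref{eq:K} hold together with probability at least $1-10\varepsilon-\delta/2$.
When they do, \eqref{eq:schur}, $\ee^{-L/2}\le(\delta/d)^9$ and $d\ge2$ give
\[
  \N{T^{(N)}}_{\F}\le\frac12+\frac94\cdot\frac{4d^3}{7\delta}\cdot\frac{4p^{3/2}}{\delta}\,\ee^{-L/2}
  \le\frac12+6d^{-9/2}\le1 .
\]
This proves the lemma.
\qed

\section{Conclusion}\label{sec:conclusion}
Both phases of Oja's algorithm are controlled by the second-moment estimate of Lemma~\ref{lm:step},
applied to minors of three consecutive orders.
This proves the main theorem of~\cite{Liang} with explicit constants, with one event serving all $n$,
and under the moment condition \eqref{eq:fourth} in place of sub-Gaussianity.

The argument uses the rank-one form of the updates in \eqref{eq:rank-one}, so it does not cover the general updates of~\cite{HNW}.
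It also uses the gap $\gamma$ in both phases.
The separate gap-free statements \cite[Theorems~3.2 and~3.3]{Liang} are not treated here,
and it would be interesting to find an equally short proof of a gap-free upper bound.

\end{document}
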